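\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\Poly}{\mathcal P}
\newcommand{\B}{\mathcal B}
\newcommand{\LS}{\operatorname{LS}}
\newcommand{\GS}{\operatorname{GS}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\e}{\mathrm e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Half of the Sensitivity Hierarchy Suffices:\\
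A Running-Median Law for Private Selection\\ with Polynomial Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private selection asks for a high-scoring element of a public set of $m$ candidates when the scores depend on sensitive data.
With probability $1-\rho$, the exponential mechanism has regret at most $K$ times the global sensitivity, where $K=\lceil(2/\eps)\log(m/\rho)\rceil$.
General methods that use local sensitivity instead also pay for how fast it can grow.
Let $H_j(x)$ be the largest $j$th-order mixed difference of the score at the input $x$, so that $H_1(x)$ is the local sensitivity.
In these terms, sensitivity hierarchies and inverse sensitivity give guarantees of the form $\sum_jK^jH_j(x)$.

We show that the sum can be replaced by a running median.
For every score of degree $D$ in records from a finite alphabet, with coefficients of any sign, we give a pure $\eps$-differentially private selector whose regret on each dataset is, with probability $1-\rho$, at most
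\[
 2\max_{t\le D}\med\bigl(4KH_1(x),\,(4K)^2H_2(x),\,\ldots,\,(4K)^tH_t(x)\bigr),
\]
where $\med$ is the lower median.
For fixed $D$ it runs in time polynomial in $m$, $K$, and the size of the problem.
Thus the first $\lceil D/2\rceil$ levels suffice, and so do the odd levels alone.
In particular, every quadratic score admits regret $4K$ times its \emph{unsmoothed} local sensitivity, however sensitive the neighboring datasets are.
For fixed $D$, $\eps\le1$, $\rho=1/3$, and large $m$, the bound is optimal up to a constant factor for every profile $(H_1,\ldots,H_D)$.
This lower bound is over worst-case scores and holds against all $(\eps,\delta)$-private selectors with $\delta\le\eps/m$.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}
\label{sec:intro}

A selection query consists of a public range $\R$ of $m$ candidates and a score $q(x,r)$ that rates each candidate on a private dataset $x$.
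The regret of an answer is the amount by which its score falls short of the best score.
Under differential privacy (DP), the standard solution is the exponential mechanism (EM)~\cite{MT07}.
With probability $1-\rho$ its regret is at most $K\cdot\GS_q$, where $\GS_q$ is the global sensitivity and, throughout the paper,
\begin{equation}\label{eq:K}
 K=\left\lceil\frac2\eps\log\frac m\rho\right\rceil .
\end{equation}

The local sensitivity $\LS_q(x)$ can be far smaller than $\GS_q$, but substituting it into a mechanism leaks information~\cite{NRS07,NV26}.
The usual repairs all look around $x$.
Smooth sensitivity~\cite{NRS07} and Propose-Test-Release (PTR)~\cite{DL09} need the local sensitivity to stay small near $x$.
Sensitivity hierarchies~\cite{KRSY11,NHSV23} bound it privately using its own sensitivity, and then repeat this step.
Nguyen and Vullikanti~\cite{NV26} recently developed all three approaches for selection.

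Hierarchies are most natural for \emph{polynomial} scores, which are sums of terms that each read at most $D$ records.
Subgraph counts, U-statistics, and pairwise losses are examples.
For such a score, the $j$th level can be taken to be the largest $j$th-order mixed difference $H_j(x)$ at the input.
Changing $K$ records can move the score by as much as $\sum_j\binom KjH_j(x)$, and privacy forces a selector to hedge over changes of about this size.
It therefore seems that every level must be paid for.
We ask whether this is so:
\emph{Which levels of the sensitivity hierarchy determine the regret of private selection, and what is the best bound in terms of them?}

Write $a_j=K^jH_j(x)$.
For fixed $D$, in the regime of our lower bound, the answer up to a constant factor is
\begin{equation}\label{eq:law}
 \max_{t\le D}\ \med(a_1,\ldots,a_t)
 \qquad\text{rather than}\qquad a_1+\cdots+a_D .
\end{equation}
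For $D=2$ the left side is $a_1$.
For $D=3$ and $D=4$ it is $\max\{a_1,\min\{a_2,a_3\}\}$.
When every $H_j$ equals one, it is $K^{\lceil D/2\rceil}$, while the sum has order $K^D$.

The gain can be unbounded.
Suppose one candidate has score
\[
 x_1+Cx_2x_3-C(1-x_4)(1-x_5),
\]
the others have constant scores, and $x=(0,0,0,1,1)$.
The local sensitivity is $1$, but two insertions or two deletions move the score by $C$.
The smooth sensitivity, the second level of the hierarchy, and the local modulus of continuity all grow with $C$.
Our regret bound is $4K$ for every $C$.

The reason is that a very sensitive neighbor creates no conflict, since the selector is allowed to be inaccurate there.
A conflict needs \emph{two} nearby datasets that both look insensitive and have very different scores.
This is a question about polynomial interpolation at two points, and each point has to supply only half of the conditions.

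\subsection{Contributions}

All results concern datasets of $N$ records from a finite alphabet $\Omega$, where neighbors differ in one record.
This includes edge-DP.

\begin{itemize}
\item We give a pure $\eps$-DP selector that attains the running median~\eqref{eq:law}, with $4K$ in place of $K$ and a leading factor $2$, for every score of degree $D$ (Theorem~\ref{thm:main}).
These constants do not depend on $D$.
The selector needs no proposed bound, floor, or cap on any sensitivity.
It solves $O(2^DmK)$ linear programs of size $(N|\Omega|)^{O(D)}$ and runs one EM.

\item We prove a matching lower bound for every profile $(H_1,\ldots,H_D)$, over worst-case scores (Theorem~\ref{thm:lower} and Corollary~\ref{cor:law}).
The match holds for fixed $D$, $\eps\le1$, $m\ge4\e^D$, $\delta\le\eps/m$, and success probability $2/3$.
In this regime, a set of levels suffices to bound the regret exactly when it contains at least half of every initial segment of $\{1,\ldots,D\}$.
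In particular, local sensitivity alone suffices in degree two and fails in degree three.

\item For arbitrary scores, we characterize up to a constant the functions $g(x)$ that can replace $\GS_q$ in the guarantee of EM, uniformly over privacy budgets, subranges, and public score offsets (Theorem~\ref{thm:twopoint}).
The condition is a two-point inequality and requires no smoothness of $g$.

\item We extend the upper bound to approximate DP with large ranges, given a public grid of scales (Theorem~\ref{thm:approx}), and to numeric queries with a finite output grid (Corollary~\ref{cor:numeric}).
For quadratic scores and any public scale $b$, we give an efficient pure DP selector that has \emph{exactly} the law of EM at scale $b$ whenever $\LS_q(x)\le b$ (Proposition~\ref{prop:quadratic}).
\end{itemize}

Table~\ref{tab:map} compares the guarantees, with ours in bold.

\begin{table}[ht]
\centering
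\small
\caption{Regret bounds for $\eps\le1$, up to factors depending only on $D$. Upper bounds hold with probability $1-\rho$. The modulus $\omega$ is defined in Section~\ref{sec:prelims}, and $a_j=K^jH_j(x)$.}
\label{tab:map}
\begin{tabularx}{\linewidth}{@{}
>{\raggedright\arraybackslash}p{0.25\linewidth}
>{\raggedright\arraybackslash}p{0.26\linewidth}
>{\raggedright\arraybackslash}p{0.12\linewidth}
>{\raggedright\arraybackslash}X@{}}
\toprule
Method & Assumptions & Privacy & Regret\\
\midrule
EM~\cite{MT07} & Any score & Pure & $K\cdot\GS_q$\\
Inverse sensitivity~\cite{AD20} & Any score & Pure & $\omega(x,K)\le\sum_ja_j$\\
Recursive hierarchy~\cite{NV26} & Degree $D$, binary records & $\delta=\rho/m$ & $\sum_ja_j$\\
\textbf{Two-point scale} & Definition~\ref{def:twopoint} & Pure & $K\cdot g(x)$\\
\textbf{Quadratic scores} & Degree $2$ & Pure & $K\cdot\LS_q(x)$\\
\textbf{Running median} & Degree $D$ & Pure & $\max_t\med(a_1,\ldots,a_t)$\\
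\textbf{Lower bound} & Worst score of degree $D$, $m\ge4\e^D$, $\rho=1/3$ & $\delta\le\eps/m$ & $\max_t\med(a_1,\ldots,a_t)$\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Structure of the paper}

Section~\ref{sec:prelims} fixes the model and defines the running median, and Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:twopoint} reduces private selection to comparing pairs of datasets.
Section~\ref{sec:interp} proves the interpolation identity that makes this comparison for polynomial scores.
Section~\ref{sec:selector} builds the selector from the identity.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:apps} gives applications.

\section{Preliminaries}
\label{sec:prelims}

Write $[n]=\{1,\ldots,n\}$.
The dataset space is $\X=\Omega^N$ for a finite alphabet $\Omega$, and $d(x,y)$ is the Hamming distance.
Datasets at distance one are neighbors, written $x\sim x'$.
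Edge-DP is the case $\Omega=\{0,1\}$ with one coordinate per vertex pair.

\begin{definition}[Differential privacy]
A mechanism $\mathcal A$ is $(\eps,\delta)$-DP if
$\Pr[\mathcal A(x)\in Y]\le\e^\eps\Pr[\mathcal A(x')\in Y]+\delta$
for all $x\sim x'$ and all events $Y$.
It is pure $\eps$-DP if this holds with $\delta=0$.
\end{definition}

\textbf{Scores and regret.}
A score is a public function $q:\X\times\R\to\mathbb R$, where $|\R|=m$.
We write $q_r=q(\cdot,r)$ and $\Reg_q(x,R)=\max_rq(x,r)-q(x,R)$.
Put
\[
 \omega(x,k)=\max_r\max_{d(x,y)\le k}|q_r(y)-q_r(x)|,\qquad
 \LS_q(x)=\omega(x,1),\qquad \GS_q=\max_x\LS_q(x).
\]
A real function $f$ on $\X$ is treated as a score with one candidate.
EM at scale $b>0$ samples $r$ with probability proportional to $\exp\{\eps q(x,r)/(2b)\}$.
It is pure $\eps$-DP when $b\ge\GS_q$~\cite{MT07}.
Throughout, $\eps>0$ and $0<\rho<1$.

\medskip
\textbf{Degree and mixed differences.}
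A function on $\X$ has \emph{degree at most $D$} if it is a sum of functions that each depend on at most $D$ coordinates.
Let $\Poly$ be the linear space of these functions.
A score has degree at most $D$ if every $q_r$ lies in $\Poly$.
Every score has degree at most $N$.

Let $x^{T\leftarrow y}$ be the dataset that agrees with $y$ on $T\subseteq[N]$ and with $x$ elsewhere.

\begin{definition}[Sensitivity profile]\label{def:profile}
For $S\subseteq[N]$, the mixed difference of $f$ at $x$ toward $y$ is
\[
 \partial_Sf(x;y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(x^{T\leftarrow y}).
\]
The profile of $q$ at $x$ is $H(x)=(H_1(x),\ldots,H_D(x))$, where
\[
 H_j(x)=\max_{r}\ \max_{|S|=j}\ \max_y\ |\partial_Sq_r(x;y)|.
\]
\end{definition}

The difference $\partial_Sf(x;y)$ depends on $y$ only through $y_S$.
It vanishes if $x_i=y_i$ for some $i\in S$, or if $f$ ignores a coordinate of $S$.
Hence it vanishes for $f\in\Poly$ and $|S|>D$.
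M\"obius inversion gives
\begin{equation}\label{eq:newton}
 f(x^{T\leftarrow y})=\sum_{S\subseteq T}\partial_Sf(x;y).
\end{equation}
We have $H_1=\LS_q$.
For binary records, $|H_j(x)-H_j(x')|\le H_{j+1}(x)$ whenever $x\sim x'$.
So the profile is a sensitivity hierarchy in the sense of~\cite{NV26}, with the index shifted by one.

\medskip
\textbf{Running medians.}
The lower median $\med$ of $t$ numbers is the $\lceil t/2\rceil$th smallest of them.

\begin{definition}[Ballot sets and the running median]\label{def:median}
A set $J\subseteq[D]$ is a \emph{ballot set} if $|J\cap[t]|\ge t/2$ for every $t\in[D]$.
For $h\in[0,\infty)^D$ and $k>0$, let
\[
 M_k(h)=\max_{t\in[D]}\med(kh_1,k^2h_2,\ldots,k^th_t),\qquad
 E_k(h)=\min_{J\ \mathrm{ballot}}\ \sum_{j\in J}k^jh_j .
\]
We abbreviate $M_k(H(x))$ and $E_k(H(x))$ to $M_k(x)$ and $E_k(x)$.
\end{definition}

Both $\{1,\ldots,\lceil D/2\rceil\}$ and the set of odd numbers in $[D]$ are ballot sets.

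\begin{observation}\label{obs:median}
We have $M_k(h)\le v$ if and only if $\{j:k^jh_j\le v\}$ is a ballot set.
Moreover, $E_k(h)\le M_{2k}(h)$, and $M_k(h)\le M_{ck}(h)\le c^DM_k(h)$ for $c\ge1$.
\end{observation}

\begin{proof}
The lower median of $t$ numbers is at most $v$ exactly when at least $t/2$ of them are at most $v$.
This is the first claim.
It shows that $J=\{j:(2k)^jh_j\le M_{2k}(h)\}$ is a ballot set, and
$\sum_{j\in J}k^jh_j\le\sum_{j\ge1}2^{-j}M_{2k}(h)=M_{2k}(h)$.
The last claim holds term by term.
\end{proof}

We also use Markov's inequality for polynomials~\cite{BE95}: if $P$ has degree at most $D$, then
\begin{equation}\label{eq:markov}
 \max_{[0,1]}|P^{(j)}|\le(2D^2)^j\max_{[0,1]}|P|\qquad(j\ge1).
\end{equation}

\section{Related work}
\label{sec:related}

\textbf{Hierarchies.}
Karwa et al.~\cite{KRSY11} bound a local sensitivity privately by using its own local sensitivity.
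Nguyen et al.~\cite{NHSV23} iterate this step for general subgraph counts, and Chen, Bai, and Peng~\cite{CBP26} use such estimates for range subgraph counting.
The closest work to ours is that of Nguyen and Vullikanti~\cite{NV26}.
They show that direct substitution of local or fixed-smoothness smooth sensitivity into EM fails, and they turn any finite hierarchy into an approximate DP selector.
Every level of the hierarchy, and a global cap on the last one, enters their regret bound.
Higher-order terms also appear in the private U-statistics of Chaudhuri et al.~\cite{CLPS24}.

\textbf{Neighborhood methods.}
Smooth sensitivity~\cite{NRS07}, PTR~\cite{DL09}, ladder functions~\cite{ZCPSX15}, local dampening~\cite{Farias20}, and inverse sensitivity~\cite{AD20} have guarantees governed by the worst datasets near the input.
Methods that only delete records~\cite{FDY22,LRSS25} are governed by the worst large subsets of the input.
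The local minimax lower bounds of Asi and Duchi~\cite{AD20} do not contradict our results, because they concern the larger of the errors on two nearby datasets.
Our Lemma~\ref{lem:bracket} is a variant of the distance-based scores in~\cite{ZCPSX15,AD20,FDY22}.
The averaging step in Section~\ref{sec:approx} follows an idea of Linder et al.~\cite{LRSS25}.

\textbf{Lipschitz extensions.}
A function that is Lipschitz on a subset of datasets can be extended to all datasets and then released~\cite{BBDS13,KNRS13,CZ13}.
The generalized EM~\cite{RS16} chooses among such extensions.
For polynomials with \emph{nonnegative} coefficients, this approach already gives error controlled by first-order deletion sensitivity~\cite{CZ13}.
That argument uses the absence of cancellation.
Our main theorem concerns coefficients of arbitrary sign, for which first-order information is not enough in general.

\textbf{Tools.}
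The two-point inequality of Section~\ref{sec:twopoint} is the one that Haj\l asz~\cite{Haj96} uses to define gradients on metric spaces.
The counting condition for two-point interpolation is due to P\'olya~\cite{Pol31}.
Our linear programs use the Sherali--Adams relaxation~\cite{SA90}.
Relaxing a distance score while keeping its sensitivity bounded is a central idea of Hopkins et al.~\cite{HKMN23}.
To our knowledge, two-point interpolation has not previously been used to remove levels from a sensitivity hierarchy.

\section{When a data-dependent scale is attainable}
\label{sec:twopoint}

Our pure DP selectors neither release a scale nor put one into the temperature.
They attach a shrinking sequence of intervals to each candidate and count how long the candidate remains a possible winner.

\begin{definition}[Bracket]\label{def:bracket}
A \emph{bracket} for $q$ of length $n$ and radius $\eta:\X\to[0,\infty)$ consists of real numbers $L_t(x,r)$ and $U_t(x,r)$, for $0\le t\le n$, such that for all $x$ and $r$:
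\begin{enumerate}
\item[(B1)] $L_t(x,r)\le L_{t+1}(x',r)$ and $U_{t+1}(x',r)\le U_t(x,r)$ whenever $t<n$ and $d(x,x')\le1$;
\item[(B2)] $L_n(x,r)\le U_n(x,r)$;
\item[(B3)] $q(x,r)-\eta(x)\le L_0(x,r)$ and $U_0(x,r)\le q(x,r)+\eta(x)$.
\end{enumerate}
\end{definition}

Condition (B1) includes $x'=x$.
Together with (B2), it makes the intervals $[L_t(x,r),U_t(x,r)]$ nested and nonempty.

\begin{lemma}[Selection from a bracket]\label{lem:bracket}
Given a bracket of length $K$ and radius $\eta$, define
\[
 s(x,r)=\#\Bigl\{t\in\{0,\ldots,K\}:\ U_t(x,r)\ge\max_{a\in\R}L_t(x,a)\Bigr\}.
\]
Sampling $R$ with probability proportional to $\exp\{\eps s(x,r)/2\}$ is pure $\eps$-DP.
On every $x$ it gives $\Reg_q(x,R)\le2\eta(x)$ with probability at least $1-\rho$.
\end{lemma}

\begin{proof}
Let $d(x,x')\le1$.
If $t+1$ is counted in $s(x',r)$, then (B1) gives
\[
 U_t(x,r)\ge U_{t+1}(x',r)\ge\max_aL_{t+1}(x',a)\ge\max_aL_t(x,a),
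\]
so $t$ is counted in $s(x,r)$.
Hence $s(x,r)\ge s(x',r)-1$, so $\GS_s\le1$ and privacy follows.
Taking $x'=x$ shows that the counted values form an initial segment.

By (B2), a maximizer of $L_K(x,\cdot)$ has $s=K+1$.
The candidates with $s=0$ therefore have total probability at most $m\e^{-\eps K/2}\le\rho$.
If $s(x,R)\ge1$, then $t=0$ is counted, and (B3) gives
$q(x,R)+\eta(x)\ge\max_aq(x,a)-\eta(x)$.
\end{proof}

The radius $\eta$ may jump arbitrarily between neighbors.
This leads to a characterization that holds for all scores.

\begin{definition}[Two-point sensitivity]\label{def:twopoint}
A function $g:\X\to[0,\infty)$ is a \emph{two-point sensitivity} of $q$ if every difference $f=q_r-q_{r'}$ satisfies
\begin{equation}\label{eq:twopoint}
 |f(x)-f(y)|\le d(x,y)\bigl(g(x)+g(y)\bigr)\qquad(x,y\in\X).
\end{equation}
\end{definition}

The constant $\GS_q$ is one example.

\begin{theorem}[Two-point characterization]\label{thm:twopoint}
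Let $q$ be any score and let $g:\X\to[0,\infty)$.
\begin{enumerate}
\item[(a)] If $g$ is a two-point sensitivity, then for all $\eps$ and $\rho$ some pure $\eps$-DP selector has regret at most $4Kg(x)$ with probability at least $1-\rho$ on every $x$.
This remains true after restricting the range or adding a public constant to each $q_r$.
\item[(b)] Suppose that for all $\eps\in(0,1]$, $r\ne r'$, and $c\in\mathbb R$, some pure $\eps$-DP selector for the two scores $q_r$ and $q_{r'}+c$ has regret at most $g(x)/\eps$ with probability at least $3/4$ on every $x$.
Then $g$ is a two-point sensitivity.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Restrictions and offsets preserve Definition~\ref{def:twopoint}.
Subtracting the score of one fixed candidate from all scores does not change regret, so we may assume that each $q_r$ satisfies~\eqref{eq:twopoint}.
Put
\[
 U_t(x,r)=\min_{d(x,z)\le t}\{q_r(z)+2Kg(z)\},\qquad
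 L_t(x,r)=\max_{d(x,z)\le t}\{q_r(z)-2Kg(z)\}.
\]
The triangle inequality gives (B1).
Two datasets within distance $K$ of $x$ are within distance $2K$ of each other, so~\eqref{eq:twopoint} gives (B2) for length $K$.
Condition (B3) holds with $\eta=2Kg$, and Lemma~\ref{lem:bracket} applies.

(b) Suppose $f=q_r-q_{r'}$ has $f(x)-f(y)>k(g(x)+g(y))$, where $k=d(x,y)\ge1$.
Take $\eps=1/k$ and choose $c$ with $f(y)+kg(y)<c<f(x)-kg(x)$.
The selector must return $r$ with probability at least $3/4$ on $x$ and at most $1/4$ on $y$.
Group privacy then gives $3/4\le\e/4$, a contradiction.
\end{proof}

\section{Two-point interpolation of polynomial scores}
\label{sec:interp}

We now bound the change of a polynomial score between two datasets using a few levels at each of them.
The two datasets may use different levels.
This freedom lets the selector benefit from the best ballot set of each input without paying to choose it.

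The existence of the coefficients in the next lemma is P\'olya's theorem~\cite{Pol31}.
We give a proof because we also need a bound on them that is independent of the degree.

\begin{lemma}[Two-point quadrature with bounded coefficients]\label{lem:quadrature}
Let $J,J'\subseteq[D]$ satisfy $|J\cap[t]|+|J'\cap[t]|\ge t$ for every $t\in[D]$.
There are $c_j,c'_j\in[-1,1]$ such that every real polynomial $P$ of degree at most $D$ satisfies
\begin{equation}\label{eq:quadrature}
 P(1)-P(0)=\sum_{j\in J}c_jP^{(j)}(0)+\sum_{j\in J'}c'_jP^{(j)}(1).
\end{equation}
\end{lemma}

\begin{proof}
List the elements of $J$ and $J'$ together, with repetitions, in nondecreasing order.
The hypothesis says that the $t$th entry is at most $t$ for all $t\in[D]$.
By keeping only the first $D$ entries, we may assume $|J|+|J'|=D$.
Write
\[
 J'=\{u_1<\cdots<u_s\},\qquad [D]\setminus J=\{v_1<\cdots<v_s\}.
\]
The hypothesis becomes $u_i\le v_i$ for all $i$.

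For any integers $0\le z_1<\cdots<z_s$ with $z_i\le v_i$, define
\[
 V(z)=\det\left[\frac1{(v_l-z_i)!}\right]_{i,l\in[s]},
\]
where $1/n!=0$ for $n<0$ and an empty determinant is $1$.
Start $s$ independent unit-rate Poisson processes at $z_1,\ldots,z_s$.
By the Karlin--McGregor formula~\cite{KM59}, $\e^{-s}V(z)$ is the probability that they are at $v_1,\ldots,v_s$ at time $1$ and no two have met.
For each prescribed number of jumps in $[0,1]$, the ordered jump times of one process have constant density $\e^{-1}$.
Let $\tau_{i,p}$ be the time at which process $i$ leaves state $p$.
It follows that $V(z)$ is the volume of the set of arrays $\tau_{i,p}\in[0,1]$, indexed by $z_i\le p<v_i$, that satisfy
\[
 \tau_{i,p}<\tau_{i,p+1}\quad\text{and}\quad\tau_{i+1,p+1}<\tau_{i,p}
 \qquad\text{whenever both sides are defined.}
\]
This volume is positive: process $s$ may make all its jumps first, then process $s-1$, and so on.
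Lowering the starting points keeps all the old constraints and adds variables confined to $[0,1]$.
Therefore
\begin{equation}\label{eq:volume}
 0<V(z')\le V(z)\qquad\text{whenever }z'\le z\text{ coordinatewise.}
\end{equation}

Both sides of~\eqref{eq:quadrature} vanish on constants, so we work in the $D$-dimensional space of polynomials with $P(0)=0$.
Those that also satisfy $P^{(j)}(0)=0$ for all $j\in J$ have the form
\begin{equation}\label{eq:sparse}
 P(\theta)=\sum_l\lambda_l\frac{\theta^{v_l}}{v_l!},
 \qquad\text{and then}\qquad
 P^{(p)}(1)=\sum_l\frac{\lambda_l}{(v_l-p)!}\quad(p\ge0).
\end{equation}
Since $V(u)>0$, only the zero polynomial is annihilated by all $D$ functionals on the right of~\eqref{eq:quadrature}.
They thus form a basis of the dual space, and the coefficients exist and are unique.

Restricting~\eqref{eq:quadrature} to the polynomials~\eqref{eq:sparse} gives
$1/v_l!=\sum_ic'_{u_i}/(v_l-u_i)!$ for every $l$.
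By Cramer's rule,
\[
 |c'_{u_i}|=\frac{V(0,u_1,\ldots,u_{i-1},u_{i+1},\ldots,u_s)}{V(u_1,\ldots,u_s)},
\]
which is at most $1$ by~\eqref{eq:volume}.
Finally, replacing $P(\theta)$ by $P(1-\theta)$ exchanges the roles of $J$ and $J'$ and changes only signs.
Uniqueness then gives $|c_j|\le1$.
\end{proof}

To pass from one variable to datasets, define
\[
 T_jf(x,y)=j!\sum_{|S|=j}\partial_Sf(x;y).
\]

\begin{proposition}[Two-dataset identity]\label{prop:identity}
For any ballot sets $J,J'\subseteq[D]$ there are $\gamma_j,\gamma'_j\in[-1,1]$ such that, for all $f\in\Poly$ and all $x,y\in\X$,
\begin{equation}\label{eq:identity}
 f(y)-f(x)=\sum_{j\in J}\gamma_j\,T_jf(x,y)+\sum_{j\in J'}\gamma'_j\,T_jf(y,x).
\end{equation}
\end{proposition}

\begin{proof}
Let $Z_\theta$ take each coordinate independently from $y$ with probability $\theta$, and from $x$ otherwise.
Put $P(\theta)=\mathbb E f(Z_\theta)$.
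Applying~\eqref{eq:newton} at $x$ and at $y$ gives
\begin{equation}\label{eq:segment}
 P(\theta)=\sum_S\theta^{|S|}\partial_Sf(x;y)=\sum_S(1-\theta)^{|S|}\partial_Sf(y;x).
\end{equation}
Thus $P$ has degree at most $D$, $P^{(j)}(0)=T_jf(x,y)$, and $P^{(j)}(1)=(-1)^jT_jf(y,x)$.
Any two ballot sets satisfy the hypothesis of Lemma~\ref{lem:quadrature}.
\end{proof}

At most $\binom{d(x,y)}j$ terms of $T_jq_r(x,y)$ are nonzero.
Choosing the best ballot set at each end therefore gives
\begin{equation}\label{eq:pair}
 |q_r(x)-q_r(y)|\le E_k(x)+E_k(y)\qquad\text{whenever }d(x,y)\le k.
\end{equation}
The right side makes no reference to the profiles of the datasets between $x$ and $y$.

\section{Selection at the running median}
\label{sec:selector}

Inequality~\eqref{eq:pair} already yields a bracket, by the construction in Theorem~\ref{thm:twopoint}.
That construction searches a Hamming ball of radius $K$.
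We avoid the search by using the fact that~\eqref{eq:identity} is a low-degree identity, so it remains true in a linear relaxation of the ball.

\subsection{A pure DP selector by linear programming}

For $S\subseteq[N]$, let $\chi^x_S(y)=\prod_{i\in S}\ind[y_i\ne x_i]$, and let
$\nu^x_j(y)=\sum_{|S|=j}\chi^x_S(y)=\binom{d(x,y)}j$.

\begin{definition}[Relaxed ball]
A \emph{pseudo-dataset} is a linear functional $w$ on $\Poly$ such that $w(1)=1$ and $w(f)\ge0$ for every nonnegative function $f$ of at most $D$ coordinates.
For an integer $t\ge0$, the \emph{relaxed ball} $\B_t(x)$ is the set of pseudo-datasets with
$w(\nu^x_j)\le\binom tj$ for all $j\in[D]$.
\end{definition}

The evaluation $\ev_x:f\mapsto f(x)$ belongs to every $\B_t(x)$.
Nonnegativity needs to be imposed only on the indicators of assignments to at most $D$ coordinates.
These indicators span $\Poly$, and $w$ maps them into $[0,1]$.
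So $\B_t(x)$ is a nonempty bounded polytope, with $(N|\Omega|)^{O(D)}$ variables and constraints.

If $f$ depends only on the coordinates in $A$, then $T_jf(x,y)$ depends only on $x_A$ and $y_A$.
Hence $T_jf$ lies in $\Poly\otimes\Poly$ for every $f\in\Poly$.
We may therefore define the bilinear form $T_jf(w,w')=(w\otimes w')(T_jf)$.

\begin{lemma}[Relaxed balls]\label{lem:balls}
The following hold for every $x$.
\begin{enumerate}
\item[(a)] If $d(x,x')\le1$, then $\B_t(x)\subseteq\B_{t+1}(x')$.
\item[(b)] Let $f\in\Poly$ and $j\in[D]$, and suppose $|\partial_Sf(x;y)|\le h$ for all $y$ and all $|S|=j$.
Every pseudo-dataset $w$ satisfies $|T_jf(\ev_x,w)|\le j!\,h\,w(\nu^x_j)$.
This is at most $t^jh$ if $w\in\B_t(x)$.
\item[(c)] $\B_0(x)=\{\ev_x\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pseudo-dataset preserves every pointwise inequality between two functions of the same $D$ or fewer coordinates.

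(a) Choose $i$ such that $x$ and $x'$ agree outside coordinate $i$.
Then $\chi^{x'}_S=\chi^x_S$ if $i\notin S$, and $\chi^{x'}_S\le\chi^x_{S\setminus\{i\}}$ if $i\in S$.
For $w\in\B_t(x)$, using $\nu^x_0=1$, we obtain
\[
 w(\nu^{x'}_j)\le w(\nu^x_j)+w(\nu^x_{j-1})\le\binom tj+\binom t{j-1}=\binom{t+1}j .
\]

(b) We have $\pm\partial_Sf(x;y)\le h\chi^x_S(y)$ as functions of $y_S$.
Apply $w$, sum over $S$, and use $j!\binom tj\le t^j$.

(c) Let $w\in\B_0(x)$ and $f\in\Poly$.
By (b), $T_jf(\ev_x,w)=0$ for all $j\in[D]$.
Equation~\eqref{eq:newton} with $T=[N]$ gives $w(f)=f(x)+\sum_jT_jf(\ev_x,w)/j!=f(x)$.
\end{proof}

\textbf{Algorithm.}
Fix an integer $n\ge1$.
For $0\le t\le n$, define a penalty and two endpoints by
\begin{align}
 \pi_t(x,r,w)&=\min_{J\ \mathrm{ballot}}\ \sum_{j\in J}\ \max_{w'\in\B_{2n-t}(x)}|T_jq_r(w,w')|,\notag\\
 U_t(x,r)&=\min_{w\in\B_t(x)}\{w(q_r)+\pi_t(x,r,w)\},\label{eq:endpoints}\\
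 L_t(x,r)&=\max_{w\in\B_t(x)}\{w(q_r)-\pi_t(x,r,w)\}.\notag
\end{align}
As $t$ increases, the ball available to $w$ grows and the ball available to $w'$ shrinks.
They coincide at $t=n$.
The selector takes $n=K$, computes these endpoints, and samples as in Lemma~\ref{lem:bracket}.

\begin{proposition}[Polynomial bracket]\label{prop:polybracket}
If $q$ has degree at most $D$, then~\eqref{eq:endpoints} is a bracket of length $n$ and radius $E_{2n}(x)$.
Each endpoint is computed by at most $2^D$ linear programs with $(N|\Omega|)^{O(D)}$ variables and constraints.
\end{proposition}

\begin{proof}
Let $d(x,x')\le1$ and $t<n$.
Lemma~\ref{lem:balls}(a) gives
\[
 \B_t(x)\subseteq\B_{t+1}(x')\qquad\text{and}\qquad\B_{2n-t-1}(x')\subseteq\B_{2n-t}(x).
\]
So every $w$ that is feasible at $(x,t)$ is feasible at $(x',t+1)$, and its penalty does not increase.
This proves (B1).

For (B2), take $w,w'\in\B_n(x)$.
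Let $J$ and $J'$ attain the minima in $\pi_n(x,r,w)$ and $\pi_n(x,r,w')$.
Both sides of~\eqref{eq:identity}, viewed as functions of the two datasets, lie in $\Poly\otimes\Poly$.
Applying $w\otimes w'$ gives
\[
 w'(q_r)-w(q_r)\le\sum_{j\in J}|T_jq_r(w,w')|+\sum_{j\in J'}|T_jq_r(w',w)|
 \le\pi_n(x,r,w)+\pi_n(x,r,w').
\]
Rearranging and optimizing over $w$ and $w'$ gives $L_n(x,r)\le U_n(x,r)$.

At $t=0$ the only feasible point is $\ev_x$, by Lemma~\ref{lem:balls}(c).
Part (b) gives $\pi_0(x,r,\ev_x)\le E_{2n}(x)$, which proves (B3).

For the computation, fix $J$ and introduce a variable $\sigma_j$ for each $j\in J$.
Require $\sigma_j\ge\max_{w'}\pm T_jq_r(w,w')$ for both signs.
Each maximum is a linear program over a fixed nonempty bounded polytope, with an objective that is linear in $w$.
By duality, the requirement holds exactly when there is a dual solution of value at most $\sigma_j$.
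This condition is linear in $w$, $\sigma_j$, and the dual variables.
Minimizing $w(q_r)+\sum_j\sigma_j$, or maximizing $w(q_r)-\sum_j\sigma_j$, is therefore a single linear program of the stated size.
There are at most $2^D$ choices of $J$.
\end{proof}

\begin{theorem}[Running-median selection]\label{thm:main}
Let $q$ be a score of degree at most $D$ on $\Omega^N$, and let $K$ be as in~\eqref{eq:K}.
The selector above is pure $\eps$-DP.
On every dataset $x$, with probability at least $1-\rho$,
\begin{equation}\label{eq:main}
 \Reg_q(x,R)\ \le\ 2\min_{J\ \mathrm{ballot}}\sum_{j\in J}(2K)^jH_j(x)\ \le\ 2M_{4K}(x).
\end{equation}
In particular, the regret is at most $4K\LS_q(x)$ when $D=2$.
The selector solves at most $2^{D+1}m(K+1)$ linear programs with $(N|\Omega|)^{O(D)}$ variables and constraints, and then runs one EM on integer scores.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:polybracket} for $n=K$ with Lemma~\ref{lem:bracket} and Observation~\ref{obs:median}.
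For $D=2$, the set $\{1\}$ is a ballot set.
\end{proof}

For fixed $D$ and a score given by rational coefficients, the linear programs take time polynomial in $N$, $|\Omega|$, $m$, $K$, and the bit length of the coefficients.

If running time is not a concern, $\B_t(x)$ can be replaced by $\{\ev_z:d(x,z)\le t\}$, and the same proof gives~\eqref{eq:main}.
This version also matches the inverse sensitivity guarantee at radius $2K$, up to a factor depending on $D$.
Indeed, for $f=q_r$ and $d(x,y)\le2K$, the polynomial~\eqref{eq:segment} satisfies $|P-P(0)|\le\omega(x,2K)$ on $[0,1]$.
By~\eqref{eq:markov}, $|T_jq_r(x,y)|\le(2D^2)^j\omega(x,2K)$, so the bracket has radius $O_D(\omega(x,2K))$.

\subsection{Large ranges under approximate DP}
\label{sec:approx}

In~\eqref{eq:main}, level $j$ carries a factor $\log^jm$.
When $m$ is much larger than $1/\delta$, the hierarchy of~\cite{NV26} has the advantage of paying $\log m$ only once.
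We can obtain the same advantage by converting the bracket into a surrogate score whose local sensitivity is small throughout a neighborhood.

We use the adaptive PTR selector of~\cite[Section 6]{NV26} in the following form.
Let $\bar q$ be a score, let $0<\delta,\rho<1/2$, and let $0<b_1<\cdots<b_G$ be public, with $G\ge2$ and $b_G\ge\GS_{\bar q}$.
Put
\begin{equation}\label{eq:smallk}
 \ell=\lceil\log_2G\rceil,\qquad
 k=\left\lceil\frac{2\ell}\eps\log\frac{\ell^2}{4\delta\rho}\right\rceil .
\end{equation}
Suppose $0\le\phi_1\le\cdots\le\phi_G$ have global sensitivity at most $1$, and each $\phi_i(x)$ is at most the distance from $x$ to $\{z:\LS_{\bar q}(z)>b_i\}$.
Then there is an $(\eps,\delta)$-DP selector such that, whenever $\phi_i(x)\ge k$, its regret for $\bar q$ is at most $(4b_i/\eps)\log(m/\rho)$ with probability at least $1-2\rho$.

\begin{theorem}[One factor of $\log m$]\label{thm:approx}
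Let $q$ have degree at most $D$, and let $0<\delta,\rho<1/2$.
Fix $b_1>0$ and $G\ge2$, and define $k$ by~\eqref{eq:smallk}.
Assume $2^{G-1}b_1\ge2\max_xE_{4k}(x)/k$, which holds for all large $G$.
There is an $(\eps,\delta)$-DP selector such that on every $x$, with probability at least $1-2\rho$,
\[
 \Reg_q(x,R)\le2E_{4k}(x)+\frac4\eps\max\left\{b_1,\frac{4E_{4k}(x)}k\right\}\log\frac m\rho .
\]
\end{theorem}

\begin{proof}
Take the bracket of length $2k$ from Proposition~\ref{prop:polybracket}, and put
\[
 \bar q(x,r)=\frac1k\sum_{t=k+1}^{2k}U_t(x,r),\qquad
 W_t(x)=\max_r\{U_t(x,r)-L_t(x,r)\}.
\]
Then $|\bar q(x,r)-q(x,r)|\le E_{4k}(x)$ and $W_0(x)\le2E_{4k}(x)$.
Also $W_{t+1}(x')\le W_t(x)$ whenever $d(x,x')\le1$.
For $z\sim z'$, condition (B1) and telescoping give
\[
 \bar q(z',r)-\bar q(z,r)\le\frac{U_k(z,r)-U_{2k}(z,r)}k\le\frac{W_k(z)}k .
\]
The reverse difference is at most $W_k(z')/k$.
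Hence $\LS_{\bar q}(z)\le W_{k-1}(z)/k$.

Let $b_i=2^{i-1}b_1$, so that $b_G\ge\GS_{\bar q}$, and let
$\phi_i(x)=\#\{0\le t<k:W_t(x)\le kb_i\}$.
These functions are nondecreasing in $i$.
They have sensitivity at most $1$, by the argument of Lemma~\ref{lem:bracket}.
If $\phi_i(x)=u\ge1$, then every $z$ with $d(x,z)\le u-1$ has $W_{k-1}(z)\le W_{k-u}(x)\le kb_i$, and so $\LS_{\bar q}(z)\le b_i$.
Thus $\phi_i$ is a valid lower bound on the distance.

The least $b_i\ge2E_{4k}(x)/k$ has $\phi_i(x)=k$ and is at most $\max\{b_1,4E_{4k}(x)/k\}$.
Apply the PTR selector to $\bar q$.
Passing from $\bar q$ to $q$ adds at most $2E_{4k}(x)$ to the regret.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

We now show that a set of levels that is not a ballot set can miss an arbitrarily large change in the score.

\begin{lemma}[A step with vanishing derivatives]\label{lem:step}
Let $J\subseteq[D]$ not be a ballot set.
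There is a polynomial $P$ of degree at most $D$ that increases on $[0,1]$ from $P(0)=0$ to $P(1)=1$ and has $P^{(j)}(0)=P^{(j)}(1)=0$ for all $j\in J$.
\end{lemma}

\begin{proof}
Let $n$ be the least $t$ with $2|J\cap[t]|<t$, and put $J_0=J\cap[n-1]$.
Minimality gives $n\notin J$ and $2|J_0|=n-1$.
The equations
\[
 Q^{(j-1)}(0)=Q^{(j-1)}(1)=0\qquad(j\in J_0)
\]
are $n-1$ linear conditions, so some nonzero polynomial $Q$ of degree at most $n-1$ satisfies them.

We claim that $Q$ has no zero in $(0,1)$.
Suppose it has one.
For $0\le i\le\deg Q$, let $z_i$ be the number of distinct zeros of $Q^{(i)}$ in $[0,1]$.
Then $z_0\ge1+2\cdot\ind[1\in J_0]$.
Rolle's theorem produces zeros in the open interval, so $z_i\ge z_{i-1}-1+2\cdot\ind[i+1\in J_0]$.
By induction,
\[
 z_i\ge1-i+2|J_0\cap[i+1]|\ge1-i+\min\{i+1,n-1\}\ge1 .
\]
This is impossible for $i=\deg Q$, where $Q^{(i)}$ is a nonzero constant.

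So $Q$ has constant sign on $(0,1)$, and we take $P(\theta)=\int_0^\theta Q\big/\int_0^1Q$.
The required derivatives vanish for $j\in J_0$ by construction.
Every other $j\in J$ exceeds $n\ge\deg P$.
\end{proof}

\begin{theorem}[Running-median converse]\label{thm:lower}
Let $\eps>0$ and $\delta\ge0$, and suppose that
\[
 k=\left\lfloor\frac1\eps\log\frac{\min\{m,\eps/\delta\}}4\right\rfloor\ge D ,
\]
where $\eps/0=\infty$.
For every $h\in[0,\infty)^D$ there is a score $q$ of degree at most $D$ on $\{0,1\}^{mk}$, with $m$ candidates, that has the following property.
For every $(\eps,\delta)$-DP selector there is a dataset $x$ with $H_j(x)\le h_j$ for all $j$, on which
\[
 \Pr\bigl[\Reg_q(x,R)\ge2M_{k/(6D^2)}(h)\bigr]\ge\frac12 .
\]
\end{theorem}

\begin{proof}
Put $\kappa=k/(6D^2)$ and $\mu=M_\kappa(h)$.
By Observation~\ref{obs:median}, the set $J=\{j:\kappa^jh_j<\mu\}$ is not a ballot set.
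Let $P(\theta)=\sum_lp_l\theta^l$ be the polynomial from Lemma~\ref{lem:step}.
For $z\in\{0,1\}^k$ with $|z|$ ones, define
\begin{equation}\label{eq:F}
 F(z)=\sum_{l=0}^Dp_l\binom{|z|}l\Big/\binom kl .
\end{equation}
This symmetric function has degree at most $D$, with $F(\mathbf 0)=0$ and $F(\mathbf 1)=1$.
Its mean under independent Bernoulli$(\theta)$ bits is $P(\theta)$.

By symmetry and~\eqref{eq:segment}, every mixed difference that flips $j$ bits equals $P^{(j)}(0)/(j!\binom kj)$ at $\mathbf 0$, and $(-1)^jP^{(j)}(1)/(j!\binom kj)$ at $\mathbf 1$.
These numbers vanish for $j\in J$.
For the other $j$, apply~\eqref{eq:markov} to $P-1/2$ and use $j!\binom kj\ge(k/\e)^j$.
The differences are then at most
\[
 \frac12\left(\frac{2\e D^2}k\right)^j\le\frac12\kappa^{-j}
\]
in absolute value.

Split the dataset into $m$ blocks $x^{(1)},\ldots,x^{(m)}$ of $k$ bits, and set $q(x,r)=2\mu F(x^{(r)})$.
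Let $y_r$ have ones in block $r$ and zeros elsewhere.
Every block of $y_r$ is $\mathbf 0$ or $\mathbf 1$.
So $H_j(y_r)=0$ for $j\in J$, and $H_j(y_r)\le\mu\kappa^{-j}\le h_j$ for $j\notin J$.
On $y_r$, every answer other than $r$ has regret $2\mu$.

We finish with a packing argument.
Some candidate $r$ has probability at most $1/m$ on the all-zero dataset, which is at distance $k$ from $y_r$.
By group privacy, its probability on $y_r$ is at most
\[
 \frac{\e^{k\eps}}m+\delta\,\frac{\e^{k\eps}-1}{\e^\eps-1}
 \le\e^{k\eps}\left(\frac1m+\frac\delta\eps\right)\le\frac12 .\qedhere
\]
\end{proof}

\begin{corollary}[The running-median law]\label{cor:law}
Fix $D$, and let $0<\eps\le1$, $m\ge4\e^D$, and $0\le\delta\le\eps/m$.
Consider all scores of degree at most $D$ with $m$ candidates, over all $N$ and $\Omega$.
\begin{enumerate}
\item[(a)] For $h\in[0,\infty)^D$, the least regret that $(\eps,\delta)$-DP selectors can guarantee with probability $2/3$, for all these scores and all datasets with $H(x)\le h$, is
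\[
 \Theta_D\bigl(M_{(\log m)/\eps}(h)\bigr).
\]
For each score, one pure DP selector attains this bound for all $h$ simultaneously.
\item[(b)] Let $J\subseteq[D]$.
A finite guarantee depending only on $D$, $m$, $\eps$, and $(H_j(x))_{j\in J}$ exists if and only if $J$ is a ballot set.
\end{enumerate}
\end{corollary}

\begin{proof}
For $\rho=1/3$, both $K$ and the integer $k$ of Theorem~\ref{thm:lower} are $\Theta((\log m)/\eps)$, and $k\ge D$.
Part (a) follows from Theorems~\ref{thm:main} and~\ref{thm:lower} and Observation~\ref{obs:median}.
Sufficiency in (b) follows from~\eqref{eq:main}.
If $J$ is not a ballot set, take $h_j=0$ on $J$ and let the other entries tend to infinity.
The lower bound of Theorem~\ref{thm:lower} then tends to infinity.
\end{proof}

\textbf{Why mixed differences are needed.}
The law does not extend to arbitrary hierarchies in the sense of~\cite{NV26}, which record only how much each level can change.
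To see this, fix $j\ge2$ and apply~\eqref{eq:F} with $D=2j-1$ and $J=[j-1]$.
The levels $H_1,\ldots,H_{j-1}$ vanish at the hard datasets.
At every dataset, the $j$th differences of $F$ are at most
$\sum_{l\ge j}|p_l|\binom{k-j}{l-j}/\binom kl=O_j(k^{-j})$.
After rescaling, $H_1,\ldots,H_{j-1}$ form a hierarchy with global cap $C$, and the regret is $\Omega_j(Ck^j)$.
So the top term of a general hierarchy cannot be dropped.
For a score of degree $j\ge2$, Theorem~\ref{thm:main} shows that it can.

\section{Applications}
\label{sec:apps}

\textbf{Quadratic scores.}
Degree two covers all U-statistics of order two over a finite alphabet, including Kendall's tau, pairwise ranking losses, and kernel goodness-of-fit statistics.
No positivity, convexity, or bound on the size of the kernel is needed.
For these scores, a proposed public scale can be used with no test and no safety margin.

\begin{proposition}[The exact Gibbs law at a proposed scale]\label{prop:quadratic}
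Let $f$ have degree at most two, and let $b>0$.
There is a function $f_b$, computable by a linear program of size polynomial in $N|\Omega|$, with $\GS_{f_b}\le b$ and $f_b(x)=f(x)$ whenever $\LS_f(x)\le b$.
Consequently, for a quadratic score $q$, some pure $\eps$-DP selector has exactly the law of EM at scale $b$ on every dataset with $\LS_q(x)\le b$.
\end{proposition}

\begin{proof}
Take $D=2$, and let $z^{i\leftarrow u}$ be $z$ with record $i$ replaced by $u$.
Let $\mathcal G$ be the polytope of pseudo-datasets $w$ that satisfy
\[
 \bigl|w\bigl(z\mapsto f(z^{i\leftarrow u})-f(z)\bigr)\bigr|\le b\,w\bigl(z\mapsto\ind[z_i\ne u]\bigr)
 \qquad(i\in[N],\ u\in\Omega).
\]
It contains $\ev_x$ whenever $\LS_f(x)\le b$.
If $\mathcal G$ is empty, set $f_b=0$.
Otherwise set
\[
 f_b(x)=\min_{w\in\mathcal G}\{w(f)+b\,w(\nu^x_1)\}.
\]
Changing one record of $x$ changes $w(\nu^x_1)$ by at most one, so $\GS_{f_b}\le b$.

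Suppose $\LS_f(x)\le b$.
Taking $w=\ev_x$ gives $f_b(x)\le f(x)$.
For the reverse inequality, the trapezoid rule is exact for the quadratic polynomial~\eqref{eq:segment}.
Hence, for every $w\in\mathcal G$,
\[
 w(f)-f(x)=\tfrac12\bigl(T_1f(\ev_x,w)-T_1f(w,\ev_x)\bigr).
\]
Each of the two terms is at most $b\,w(\nu^x_1)$ in absolute value.
For the first this is Lemma~\ref{lem:balls}(b).
For the second, sum the constraints of $\mathcal G$ with $u=x_i$.
Thus $f_b(x)\ge f(x)$.
The selector runs EM at scale $b$ on the functions $(q_r)_b$.
\end{proof}

\textbf{Numeric queries.}
The running median also bounds the error of releasing a value.

\begin{corollary}[Numeric release]\label{cor:numeric}
Let $f$ have degree at most $D$, and let $\R\subset\mathbb R$ be a public set of $m$ points.
There is a pure $\eps$-DP mechanism whose output $R$ satisfies, on every $x$ with probability at least $1-\rho$,
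\[
 |R-f(x)|\le\min_{r\in\R}|r-f(x)|+2M_{4K}(x),
\]
where $M_{4K}$ is computed from the profile of $f$.
\end{corollary}

\begin{proof}
Let $[L_t(x),U_t(x)]$ be the bracket of length $K$ for $f$ from Proposition~\ref{prop:polybracket}.
Take the minimum and the maximum of $-|v-r|$ over $v$ in this interval.
They form a bracket of the same length and radius for the score $-|f(x)-r|$.
Apply Lemma~\ref{lem:bracket}.
\end{proof}

\textbf{Signed motif scores.}
Under edge-DP, a real linear combination of counts of motifs with at most $D$ edges has degree at most $D$.
For example, one can score a vertex by the centered triangles or four-cycles through it, where each edge indicator $x_e$ is replaced by $x_e-p$ for a public $p$.
One can also use the induced three-vertex motifs through it.
All these scores have degree at most four, and $\{1,2\}$ and $\{1,3\}$ are ballot sets in $[4]$.
Theorem~\ref{thm:main} therefore selects a vertex in polynomial time, under pure DP, with regret
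\[
 O\bigl(K\LS_q(x)+\min\{K^2H_2(x),K^3H_3(x)\}\bigr)
\]
with probability $1-\rho$ on every graph.

\medskip
\textbf{A rational score.}
Theorem~\ref{thm:twopoint} also applies outside low degree, although we make no claim about running time there.
Let $A_x$ be the adjacency matrix of a directed graph whose arcs are private.
Fix $\alpha>0$ such that $\Gamma_x=(I-\alpha A_x)^{-1}$ exists for every $x$; this excludes only finitely many values.
The Katz score of vertex $r$ is $q(x,r)=(\Gamma_x\mathbf 1)_r$.
Put $u(x)=\max_{i,j}|(\Gamma_x)_{ij}|$ and $v(x)=\|\Gamma_x\mathbf 1\|_\infty$.
The two resolvent identities
\[
 \Gamma_y-\Gamma_x=\alpha\Gamma_x(A_y-A_x)\Gamma_y=\alpha\Gamma_y(A_y-A_x)\Gamma_x
\]
give
\[
 |q_r(x)-q_r(y)|\le\alpha\,d(x,y)\min\{u(x)v(y),u(y)v(x)\}
 \le\frac\alpha2\,d(x,y)\bigl(u(x)v(x)+u(y)v(y)\bigr),
\]
where the last step bounds the minimum by the geometric mean.
So $\alpha uv$ is a two-point sensitivity, and regret $4K\alpha u(x)v(x)$ is attainable under pure DP with probability $1-\rho$.
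This is the first-order perturbation bound at $x$ alone.
It holds even when one more arc would make $I-\alpha A_x$ nearly singular.

\section{Conclusions}

For polynomial scores of fixed degree, private selection does not have to pay for every level of the sensitivity hierarchy.
Under pure DP, in the regime of Corollary~\ref{cor:law}, the best regret bound in terms of the mixed differences is their weighted running median, and linear programming attains it.
For quadratic scores this is the unsmoothed local sensitivity.

Three questions remain open.
Our upper and lower bounds differ by a factor of order $D^2$ in the scale, so they match only for fixed degree.
When $\delta$ is much larger than $\eps/m$, we have not matched Theorem~\ref{thm:approx} from below.
Finally, the selector enumerates the candidates, and an efficient version for exponentially large structured ranges would need further ideas.

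\end{document}
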